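# Active Estimation of Many Linear Models: The Optimal High-Probability Competitive Ratio Is Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget of $n$ Gaussian contexts in $\mathbb R^d$ must be divided among $m$ linear models with unknown noise levels, so that with probability $1-\delta$ every model is estimated well. We determine the best possible guarantee up to a factor $1+o(1)$ as $m\to\infty$. The result assumes a bounded ratio of noise variances. It is uniform in $d$, in $\delta$, and in all budgets that allow a loss of the order of the noise. A new algorithm, Det-UCB, attains the guarantee, and no algorithm that selects a model before seeing the current context improves on it. Against the static oracle that knows the variances, the optimal competitive ratio is exactly 2. Even seeing all contexts in advance does not lower this constant. The ratio of Trace-UCB, by contrast, is unbounded.

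## 1. Introduction

Riquelme, Ghavamzadeh and Lazaric (2017) introduced the problem of spreading a stream of random contexts over several regression models of unknown difficulty. Their algorithm, Trace-UCB, tracks both the noise level of each model and the conditioning of its design. They compare it with an oracle that knows the variances and fixes the sample sizes in advance. They consider two losses: the largest expected error, and the largest realized error at confidence $1-\delta$. We ask how far the guarantee for the second loss can be improved.

Suppose a platform fits one response model per product and wants all of them to be reliable. It may have many products and few observations for each. Among many models, some will receive a badly conditioned design by chance, and some will have residuals that understate their noise. An adaptive learner can detect and repair the first accident, which the static oracle cannot do. The oracle is immune to the second accident, and the learner is not. We compute the cost of both.

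The context-free problem goes back to Antos et al. (2008) and Carpentier et al. (2011). Its recent upper and lower bounds (Aznag et al., 2025, 2026) concern norms of the vector $(\sigma_i^2/k_i)_i$, where $k_i$ is the sample size of arm $i$. Fontaine et al. (2021) study an expected-loss version with chosen covariates. In these works the learner asymptotically matches the oracle. Locatelli et al. (2019) control the realized maximum error in matrix completion, up to logarithmic factors. The closest exact result is due to El Hanchi et al. (2024), who find the minimax error quantile of a single regression with a fixed sample size. Like them and Mourtada (2022), we use a diffuse prior and Anderson's inequality. For a scalar mean with unknown variance, the information rate $\frac12\log(1+x)$ and the resulting confidence widths are known (Lai, 1976; Burnetas and Katehakis, 1996; Wang and Ramdas, 2024), and they reappear here when $d$ is small. The spectral-edge transition that we meet is of a kind familiar from Gaussian quadratic forms and spherical integrals (Bercu et al., 1997; Guionnet and Maïda, 2005).

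**Contributions.** We find the exact first-order loss of three decision-makers: the static oracle, an adaptive algorithm that knows the variances, and a learner that does not. The learner's loss is attained by Det-UCB (Theorem 2) and cannot be improved (Theorem 3). When $d$, $\log(m/\delta)$ and $n/m$ are comparable, it exceeds the static oracle's loss by a constant factor, whose supremum is 2 (Theorem 4 and Corollary 5). When they are not comparable, the two losses agree (Corollary 6). We also show that Trace-UCB has no bounded competitive ratio, and we correct the leading term of its published high-probability bound.

## 2. Preliminaries

**The problem.** At round $t\le n$, a context $X_t\sim\mathcal N(0,\Sigma)$ is assigned to an instance $I_t\in[m]$. The response is $X_t^{\mathsf T}\beta_{I_t}$ plus independent $\mathcal N(0,\sigma_{I_t}^2)$ noise. As in Riquelme et al. (2017), $\Sigma$ is known, so we whiten and take $\Sigma=I$. An algorithm $\mathcal A$ returns arbitrary estimates $\tilde\beta_i$, and we measure it by

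$$
\tilde L_n=\max_i\|\tilde\beta_i-\beta_i\|^2,\qquad Q(\mathcal A,\sigma)=\inf\Big\{\varepsilon:\ \sup_{\beta_1,\dots,\beta_m\in\mathbb R^d}\mathbb P(\tilde L_n>\varepsilon)\le\delta\Big\}.
$$

An algorithm is *blind* if it chooses $I_t$ from the past data alone, as Trace-UCB does. It is *clairvoyant* if it may also use all of $X_1,\dots,X_n$. Both kinds may randomize. Write

$$
\ell=\log(m/\delta),\qquad D=d+\ell,\qquad \bar k=n/m .
$$

**Assumption 1.** We have $\delta\le1/2$. For a constant $B$, we have $\sigma_{\max}^2\le B\sigma_{\min}^2$ and $\bar k\ge d+D/B$.

Limits are taken as $m\to\infty$ with $B$ fixed, and all other parameters may vary freely. The budget condition excludes only problems with a large loss. When it fails, Theorem 3 and Lemma 10(a) show that every blind algorithm has loss at least $(B-o(1))\sigma_{\min}^2$.

**Three radii.** Let $\mu$ be a measure of mass $d$ whose support has lowest point $\lambda_{\min}(\mu)>0$. Define

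$$
H_\mu(\theta)=-\int\log\Big(1-\frac\theta\lambda\Big)\mu(d\lambda),\qquad
\rho(\mu,\nu,\ell)=\inf_{0<\theta<\lambda_{\min}(\mu)}\frac{\nu}{\theta}\Big(e^{(2\ell+H_\mu(\theta))/\nu}-1\Big). \tag{1}
$$

For $\nu=\infty$, the expression inside the infimum is $(2\ell+H_\mu(\theta))/\theta$. We identify a matrix $V\succ0$ with the counting measure of its eigenvalues, so that $H_V(\theta)=-\log\det(I-\theta V^{-1})$.

For real $k>d$, let $\lambda_\pm=(\sqrt k\pm\sqrt d)^2$. Let $\mu_k$ be the Marchenko–Pastur measure of mass $d$, with density $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\lambda)$ on $[\lambda_-,\lambda_+]$. Set

$$
r_{\rm stat}(k)=\rho\big((k-d)I,\,k-d,\,\ell\big),\qquad
r_{\rm known}(k)=\rho(\mu_k,\infty,\ell),\qquad
r_{\rm learn}(k)=\rho(\mu_k,\,k-d,\,\ell).
$$

Each radius $r$ decreases continuously from $\infty$ to $0$ (Lemma 10) and defines a loss

$$
\varepsilon(\sigma)=\min\Big\{\max_i\sigma_i^2\,r(k_i):\ k_i>d,\ \textstyle\sum_ik_i=n\Big\}. \tag{2}
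$$

The minimizer $(k_i^*)$ makes all the terms $\sigma_i^2r(k_i^*)$ equal. We call the three losses $\varepsilon_{\rm stat}$, $\varepsilon_{\rm known}$ and $\varepsilon_{\rm learn}$.

**Optimal static allocation with OLS estimates.** Let $Q^*(\sigma)$ be the smallest value of $Q$ among algorithms that know $\sigma$, fix sample sizes $k_i\ge d$ in advance, and return ordinary least-squares (OLS) estimates.

**Proposition 1.** *Under Assumption 1, $(1-o(1))\,\varepsilon_{\rm stat}(\sigma)\le Q^*(\sigma)\le\varepsilon_{\rm stat}(\sigma)$.*

*Proof.* See Appendix C. ∎

## 3. The Det-UCB Algorithm and Its Optimality

After $k>d$ samples of instance $i$, let $V_i(k)$ be the sum of the matrices $XX^{\mathsf T}$ and let $\hat\beta_i(k)$ be the OLS estimate. Let $\hat\sigma_i^2(k)$ be the residual sum of squares divided by $k-d$. With $\ell_+=\ell+3\log\ell$, define the score

$$
s_i(k)=\hat\sigma_i^2(k)\,\rho\big(V_i(k),\,k-d,\,\ell_+\big).
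$$

> **Algorithm 1: Det-UCB**
> 1. Sample every instance $d+1$ times.
> 2. For each instance, retain its smallest score so far and the OLS estimate computed with that score.
> 3. In each remaining round, sample an instance whose retained score is largest.
> 4. Return the retained estimates.

**Intuition.** The selection rule is that of Carpentier et al. (2011) and of Trace-UCB. The new ingredient is the score, which is a Chernoff bound on the studentized error. It needs no upper bound on the variances and has no separate exploration bonus. As $\ell\to0$, $\rho(V,\nu,\ell)$ tends to $\operatorname{Tr}V^{-1}$, the design term of Trace-UCB. For larger $\ell$ the whole spectrum matters.

**Performance Analysis.** The upper bound is proved in Appendix D.

**Theorem 2.** *Under Assumption 1, $Q(\text{Det-UCB},\sigma)\le(1+o(1))\,\varepsilon_{\rm learn}(\sigma)$. If the variances are known, the same algorithm with scores $\sigma_i^2\rho(V_i(k),\infty,\ell_+)$ achieves $(1+o(1))\,\varepsilon_{\rm known}(\sigma)$.*

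The lower bound is local. Let $\mathcal N_\Lambda(\sigma)$ be the set of vectors obtained from $\sigma$ by multiplying at most $2m/\log m$ of the variances by factors in $[1,\Lambda]$. On this set, all three losses are constant up to a factor $1+o(1)$ (Lemma 10(e)).

**Theorem 3.** *For every $B$ and $\eta>0$ there is a constant $\Lambda$ with the following property. Under Assumption 1 and for large $m$, every blind algorithm $\mathcal A$, even one designed for $\sigma$, satisfies*

$$
\sup_{\sigma'\in\mathcal N_\Lambda(\sigma)}Q(\mathcal A,\sigma')\ge(1-\eta)\,\varepsilon_{\rm learn}(\sigma),\qquad Q(\mathcal A,\sigma)\ge(1-\eta)\,\varepsilon_{\rm known}(\sigma).
$$

*Both bounds also hold for every clairvoyant algorithm in each of these cases:*

- *(a) $\log m=o(d)$;*
- *(b) $d\to\infty$ and $md=o(n)$;*
- *(c) $d=o(\ell)$ and the entries of $\sigma$ are equal.*

**Sketch of the proof of Theorem 3.** **1)** The Chernoff bound behind the score is tight for every design matrix, in every dimension (Lemma 12). **2)** We hide a vanishing fraction of noisier instances among the others. An instance whose radius is too large then has posterior failure probability much greater than $\delta/m$ (Lemma 14). **3)** The budget forces a constant fraction of the instances to have such a radius. The full proof is in Appendix E.

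We next compare the three losses. The proofs of the remaining results are in Appendix F.

**Theorem 4.** *Let $k>d$, $\ell>0$ and $w=\sqrt{d/k}$. Then*

$$
r_{\rm known}(k)\le r_{\rm stat}(k)<r_{\rm learn}(k)<2\,r_{\rm stat}(k).
$$

*The first inequality is an equality if and only if $2\ell\le(k-d)\log(1+w)+d\log w$. For fixed $w$ and $\ell/k\to\infty$,*

$$
\frac{r_{\rm learn}(k)}{r_{\rm stat}(k)}\longrightarrow(1+w)\,e^{w/(1+w)}\,w^{w^2/(1-w^2)},
$$

*and this limit tends to $2$ as $w\to1$.*

**Corollary 5 (the optimal ratio is two).** *For every $B$, under Assumption 1,*

$$
Q(\text{Det-UCB},\sigma)\le(2+o(1))\,Q^*(\sigma).
$$

*Conversely, for every $\eta>0$ there are a constant $B$ and a sequence $(m,d,\delta,n)$ with $m\to\infty$ on which every clairvoyant algorithm has $Q(\mathcal A,\sigma)\ge(2-\eta)Q^*(\sigma)$ for some $\sigma$ satisfying Assumption 1. Against blind algorithms, $\delta$ may be any fixed number in $(0,1/2]$.*

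Away from the proportional regime the losses have simple forms. Write $\psi(y)=y-1-\log y$, and write $\sim$ for equality up to a factor $1+o(1)$.

**Corollary 6.** *Suppose Assumption 1 holds.*

1. *If $d=o(\ell)$, then $\varepsilon_{\rm known}\sim2\ell\sum_i\sigma_i^2/n$. Moreover $\varepsilon_{\rm learn}\sim\varepsilon_{\rm stat}\sim\varepsilon$, where $\varepsilon$ solves $\sum_i2\ell/\log(1+\varepsilon/\sigma_i^2)=n$. For equal variances, $\varepsilon=\sigma_1^2\big((m/\delta)^{2m/n}-1\big)$.*
2. *If $\ell=o(d)$, all three losses are $\sim d\sum_i\sigma_i^2/(n-md)$.*
3. *If $D=o(\bar k)$, all three losses are $\sim y\,d\sum_i\sigma_i^2/n$, where $y>1$ solves $\psi(y)=2\ell/d$.*

In the first case, the two accidents of the introduction have exactly the same price. The learner gains from balancing the designs what it loses by estimating the variances.

**Remark 1 (the published bound).** Theorem 7 of Riquelme et al. (2017) states a bound with leading term $(d+2\log(3m/\delta))\sum_i\sigma_i^2/n$ and remainder of order $n^{-3/2}$. This cannot hold in general. For $m=1$, the variable $n\tilde L_n/\sigma_1^2$ converges in law to $\chi^2_d$, and $\mathbb P(\chi^2_d>d+2\log(3/\delta))\to1/2$ as $d\to\infty$. For many instances and a large budget, Corollary 6 gives the optimal coefficient, $yd=d+2\ell+d\log y$.

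**Remark 2 (Trace-UCB).** The variance bonus of Trace-UCB dominates its variance estimate until an instance has about $\ell^2$ samples. With smaller budgets, the algorithm does not respond to the noise levels.

**Proposition 7.** *For every $B\ge2$ there are problems satisfying Assumption 1, with $d=1$, $\delta=1/2$ and $m\to\infty$, on which the allocation of Trace-UCB has $Q\ge(B/110)\,Q^*$, whatever final estimator is used.*

## 4. Numerical Examples

The table evaluates (1) for $k=n/m$. The radii are the limiting losses when all variances equal one. They come from the formulas and not from simulation.

| $d/k$ | $\ell/k$ | $r_{\rm known}$ | $r_{\rm stat}$ | $r_{\rm learn}$ | $r_{\rm learn}/r_{\rm stat}$ |
|---|---|---|---|---|---|
| $\to0$ | 1 | 2.00 | 6.39 | 6.39 | 1.00 |
| 0.25 | 0.1 | 1.277 | 1.28 | 1.59 | 1.24 |
| 0.25 | 0.5 | 4.48 | 6.66 | 10.34 | 1.55 |
| 0.81 | 0.5 | 105 | 2490 | 4840 | 1.94 |

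A gap of 24% already appears when the loss is close to the noise level. The ratio approaches 2 near the interpolation threshold, where all three losses are large.

## 5. Conclusions

For many models, the high-probability loss has an exact first-order optimum, and Det-UCB attains it. Not knowing the variances costs at most a factor of two against the static oracle, and that factor is necessary. We have not treated bounded $m$ or unbounded variance ratios. For algorithms that see the contexts, the worst-case ratio is settled, but the exact loss remains open in two regimes: $d\asymp\log m\asymp n/m$, and bounded $d$ with unequal variances.

## A. Properties of the Radii

Throughout the appendices, $\eta>0$ is small and fixed, and constants depend only on $B$ and $\eta$. Note that $\ell\ge\log m\to\infty$. We use the following standard facts.

- **(F1)** If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le L^2$ and $\mathbb P(f-\mathbb Ef>y)\le e^{-y^2/2L^2}$. Also $\mathbb P(|\chi^2_\nu/\nu-1|>y)\le2e^{-c_y\nu}$ for some $c_y>0$ (Boucheron et al., 2013).
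- **(F2)** The vector of ordered singular values is 1-Lipschitz in the Frobenius norm (Mirsky, 1960). For a $k\times d$ standard Gaussian matrix, every expected singular value lies in $[\sqrt k-\sqrt d,\sqrt k+\sqrt d]$ (Vershynin, 2010, Theorem 5.32).
- **(F3)** Let $\mathrm{MP}_a$ be the law of $\lambda/k$ under $\mu_k/d$ when $d/k=a$, and let $\mathrm{MP}_0$ be the point mass at 1. Let $V_k$ be the Gram matrix of $k$ independent contexts. If $k\to\infty$ and $d/k\to a\in(0,1)$, the empirical spectrum of $V_k/k$ converges weakly in probability to $\mathrm{MP}_a$. Moreover (Bai and Silverstein, 2010, Chapter 3),
$$
H'_{\mu_k}(\theta)=\frac{2d}{k-d-\theta+\sqrt{(k-d-\theta)^2-4d\theta}},\qquad0\le\theta\le\lambda_-. \tag{3}
$$
- **(F4)** For a centered Gaussian vector $G$ and any fixed $x$, $\mathbb P(\|G-x\|^2>y)\ge\mathbb P(\|G\|^2>y)$ (Anderson, 1955).
- **(F5)** For a fixed unit vector $x$, $1/(x^{\mathsf T}V_k^{-1}x)\sim\chi^2_{k-d+1}$ (Muirhead, 1982, Section 3.2).

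**Lemma 8.**

*(a) $\rho$ is nonincreasing in $\nu$. We have $\rho(tV,\nu,\ell)=\rho(V,\nu,\ell)/t$ and $\rho(V,\nu,\ell)\ge\rho(\frac{\operatorname{Tr}V}{d}I,\nu,\ell)$.*

*(b) $\rho(\mu,\nu,\ell)$ is at least $2\ell/\lambda_{\min}(\mu)+\int\lambda^{-1}d\mu$, and at least $\nu(e^{2\ell/\nu}-1)/\lambda_{\min}(\mu)$.*

*(c) If $\nu\ge c\ell$ and $0<\zeta<1$, then $\rho(\mu,\nu,(1-\zeta)\ell)\ge(1-\zeta(1+2/c))\,\rho(\mu,\nu,\ell)$.*

*Proof.* Part (a) follows from (1) and the convexity of $\lambda\mapsto-\log(1-\theta/\lambda)$. Part (b) follows from $e^y-1\ge y$ and $H_\mu(\theta)\ge\theta\int\lambda^{-1}d\mu\ge0$. For (c), put $y=2\ell/\nu$. At each $\theta$, the relative decrease of the objective is at most $(1-e^{-\zeta y})/(1-e^{-y})\le\zeta(1+y)$. For $\nu=\infty$ it is at most $\zeta$. ∎

We now rescale. Given $k$, let $\bar\mu$ be the law of $\lambda/k$ under $\mu/d$. Put $\alpha=d/D$ and $b=D/\nu$, and let $\phi_b(y)=(e^{by}-1)/b$ with $\phi_0(y)=y$. Substituting $\theta=kt$ gives

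$$
\frac kD\,\rho(\mu,\nu,\ell)=R(\bar\mu,\alpha,b):=\inf_{0<t<\lambda_{\min}(\bar\mu)}\frac{\phi_b\big(2(1-\alpha)+\alpha H_{\bar\mu}(t)\big)}{t}. \tag{4}
$$

The quantity $R$ is finite and positive, also at $\alpha\in\{0,1\}$.

**Lemma 9.** *Suppose $\bar\mu_j\to\bar\mu$ weakly, $\lambda_{\min}(\bar\mu)>0$, and $(\alpha_j,b_j)\to(\alpha,b)\in[0,1]\times[0,\infty)$. Then $\liminf R(\bar\mu_j,\alpha_j,b_j)\ge R(\bar\mu,\alpha,b)$. If also $\lambda_{\min}(\bar\mu_j)\to\lambda_{\min}(\bar\mu)$, then $R(\bar\mu_j,\alpha_j,b_j)\to R(\bar\mu,\alpha,b)$.*

*Proof.* For $t<\liminf\lambda_{\min}(\bar\mu_j)$, the integrand defining $H_{\bar\mu_j}(t)$ is bounded and continuous on the supports. Hence $H_{\bar\mu_j}(t)\to H_{\bar\mu}(t)$. This gives $\limsup R_j\le R$ when the lowest points converge.

For the lower bound, take near-minimizers $t_j$. Weak convergence gives $\limsup\lambda_{\min}(\bar\mu_j)\le\lambda_{\min}(\bar\mu)$, so along a subsequence $t_j\to t^*\le\lambda_{\min}(\bar\mu)$.

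If $t^*>0$, use $H_{\bar\mu_j}(t_j)\ge H_{\bar\mu_j}(t)$ for a fixed $t<t^*$. This gives $\liminf R_j\ge(t/t^*)R$, and we let $t\uparrow t^*$. If $t^*=0$ and $\alpha<1$, then $R_j\to\infty$. If $\alpha=1$, then $\liminf R_j\ge\liminf\int\lambda^{-1}d\bar\mu_j\ge\int\lambda^{-1}d\bar\mu\ge R$. The last step follows by letting $t\to0$ in (4). ∎

**Lemma 10.** *Let $r$ be any of the three radii, and let $\varepsilon$ and $k_i^*$ be as in (2).*

*(a) $r$ is continuous, $k\,r(k)$ is nonincreasing, and $r(k)\ge D/(k-d)$.*

*(b) For all $c,\eta>0$ there are $C,\gamma>0$ such that $r(k)\le C$ and $r((1+\gamma)k)\ge(1-\eta)r(k)$ whenever $k\ge d+cD$.*

*The remaining parts use Assumption 1.*

*(c) We have $\bar k/B\le k_i^*\le B\bar k$ and $k_i^*\ge d+cD$ for some $c=c(B)>0$.*

*(d) If $\sum_ik_i\le n$ and $0<\gamma\le1$, then at least $\gamma m/(2B)$ indices satisfy $k_i\le(1+\gamma)k_i^*$.*

*(e) If $\sigma'\in\mathcal N_\Lambda(\sigma)$, then $\varepsilon(\sigma)\le\varepsilon(\sigma')\le(1+o(1))\varepsilon(\sigma)$.*

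*Proof.* (a) Put $a=d/k$. In (4), $\bar\mu$ is either $\mathrm{MP}_a$ or the point mass at $1-a$. As $k$ increases, $\lambda_{\min}(\bar\mu)$ increases, $H_{\bar\mu}(t)$ decreases (use (3) for $\mathrm{MP}_a$), and $b$ does not increase. So $R$ does not increase. Continuity follows from Lemma 9. The lower bound follows from Lemma 8(b), because $\int\lambda^{-1}d\mu=d/(k-d)$ and $\lambda_{\min}(\mu)\le k-d$ for both measures.

(b) By Lemma 9, $R$ is a positive continuous function of $(a,\alpha,b)$ on the compact set $[0,\frac1{1+c}]\times[0,1]\times[0,\frac1c]$. Replacing $k$ by $(1+\gamma)k$ moves this point by $O(\gamma)$.

(c) If $k_i^*\ge k_j^*$, then (a) gives $k_i^*/k_j^*\le r(k_j^*)/r(k_i^*)=\sigma_i^2/\sigma_j^2\le B$. Some $k_j^*$ is at least $\bar k$, so $r(k_j^*)\le C$ by (b). Therefore $D/(k_i^*-d)\le r(k_i^*)\le BC$ for every $i$.

(d) Over the indices with $k_i>(1+\gamma)k_i^*$, the sum of the $k_i^*$ is at most $n/(1+\gamma)$. Over the other indices it is therefore at least $\gamma n/2$, and each term is at most $B\bar k$.

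(e) The first inequality is clear. For the second, multiply $k_i^*$ by $\Lambda$ at each changed index. By (a) this compensates for the larger variance, and by (c) it uses $o(n)$ extra samples. Then divide all sample sizes by a factor $1+o(1)$ and apply (b). ∎

## B. Concentration Inequalities

Let $z\sim\mathcal N(0,I_d)$. For a matrix $V\succ0$ the infimum in (1) is attained, because the objective diverges at both ends of the interval.

**Lemma 11.** *Let $W\sim\chi^2_\nu/\nu$ be independent of $z$. Then $\mathbb P\big(z^{\mathsf T}V^{-1}z>\rho(V,\nu,\ell)\,W\big)\le e^{-\ell}$.*

*Proof.* We have $\mathbb E\exp\{\frac\theta2(z^{\mathsf T}V^{-1}z-xW)\}=e^{H_V(\theta)/2}(1+\theta x/\nu)^{-\nu/2}$. For the minimizing $\theta$ and $x=\rho(V,\nu,\ell)$, this equals $e^{-\ell}$. Apply Markov's inequality. ∎

The next lemma is a converse whose constants depend neither on $V$ nor on $d$.

**Lemma 12.** *For all $c,\eta>0$ there are $u_0,\zeta\in(0,1)$ and $\ell_0$ with the following property. For every $\ell\ge\ell_0$, $V\succ0$ and $\nu\in[c\ell,\infty]$, some $u\in[u_0,1]$ satisfies*

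$$
\mathbb P\big(z^{\mathsf T}V^{-1}z>(1-\eta)\,u\,\rho(V,\nu,\ell)\big)\ge\exp\Big\{\frac\nu2\psi(u)-(1-\zeta)\ell\Big\}.
$$

*When $\nu=\infty$, we take $u=1$ and $\nu\psi(u)=0$.*

*Proof.* Put $\ell'=(1-2\zeta)\ell$ and $x=\rho(V,\nu,\ell')$. By Lemma 8(c), we can fix $\zeta\le1/4$ so that $x\ge(1-\eta/2)\rho(V,\nu,\ell)$. Let $\theta$ be the minimizer defining $x$, and let $\lambda_j$ be the eigenvalues of $V$. Set

$$
u=e^{-(2\ell'+H_V(\theta))/\nu},\qquad w_j=\frac1{\lambda_j-\theta},\qquad M=\sum_jw_j=H_V'(\theta).
$$

Stationarity in $\theta$ gives $ux=M$. For finite $\nu$ this reads $\theta M=\nu(1-u)$. Since $H_V(\theta)=\sum_j\log(1+\theta w_j)$, we obtain, also for $\nu=\infty$,

$$
2\ell'=\nu\psi(u)+\sum_j\psi(1+\theta w_j). \tag{5}
$$

All terms in (5) are nonnegative. Hence $\psi(u)\le2/c$, so $u\ge u_0:=e^{-1-2/c}$. Also $1+\theta w_j\le4\ell+2$, because $\psi(y)\ge y/2-1$. Finally $\theta x\ge2\ell'\ge\ell$, so $1/\lambda_j\le1/\theta\le M/(u_0\ell)$.

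Work in the eigenbasis of $V$. Call $j$ *large* if $w_j>M/\sqrt\ell$. At most $\sqrt\ell$ indices are large. Let $\tilde{\mathbb P}$ make the $z_j$ independent, with law $\mathcal N(\sqrt{\theta w_j},1)$ for large $j$ and $\mathcal N(0,1+\theta w_j)$ otherwise.

Under $\tilde{\mathbb P}$, the variable $z_j^2/\lambda_j$ has mean $w_j$. Its variance is at most $4w_j/\lambda_j$ for large $j$, and equals $2w_j^2$ otherwise. So $z^{\mathsf T}V^{-1}z$ has mean $M$ and variance at most $M^2(2/\sqrt\ell+4/(u_0\ell))$. By Chebyshev's inequality, the event $E=\{z^{\mathsf T}V^{-1}z>(1-\eta/2)M\}$ has $\tilde{\mathbb P}(E)=1-o(1)$ as $\ell\to\infty$.

By (5),

$$
\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)=\frac12\sum_j\psi(1+\theta w_j)+\frac12\sum_{j\text{ large}}\log(1+\theta w_j)\le\ell'-\frac\nu2\psi(u)+\frac{\sqrt\ell}2\log(4\ell+2).
$$

The data-processing inequality gives $\log(1/\mathbb P(E))\le(\mathrm{KL}+\log2)/\tilde{\mathbb P}(E)\le\ell'-\frac\nu2\psi(u)+o(\ell)$. Since $(1-\eta/2)M\ge(1-\eta)u\rho(V,\nu,\ell)$, the claim follows. ∎

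**Lemma 13.** *Let $(\nu,r)$ be $(k-d,r_{\rm learn})$ or $(\infty,r_{\rm known})$. For all $c,\eta>0$ there is $c'>0$ such that, for large $\ell$ and all integers $k\ge d+cD$,*

$$
\mathbb P\big(\rho(V_k,\nu,\ell)>(1+\eta)r(k)\big)\le e^{-c'k},\qquad\mathbb P\big(\rho(V_k,\nu,\ell)<(1-\eta)r(k)\big)\le e^{-c'dk}.
$$

*Proof.* Let $y_1,\dots,y_d$ be the ordered square roots of the eigenvalues of $V_k/k$, and put $\bar y=\mathbb Ey$. By (F1) and (F2), $\mathbb E\|y-\bar y\|_2\le\sqrt{d/k}$. For fixed $\gamma>0$ and large $k$, the same facts give

$$
\mathbb P(\|y-\bar y\|_\infty>\gamma)\le2de^{-\gamma^2k/2},\qquad\mathbb P(\|y-\bar y\|_2>\gamma\sqrt d)\le e^{-\gamma^2dk/8}. \tag{6}
$$

Consider any sequence with $\ell\to\infty$ along which $d/k$, $\alpha$ and $b$ converge, and let $a=\lim d/k$. The empirical law of the $\bar y_j^2$ tends to $\mathrm{MP}_a$. For $a=0$ this follows from (F2), and for $a>0$ from (F3) and (6). By (F2), its lowest point tends to $(1-\sqrt a)^2$.

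Along such a sequence, Lemma 9 has two consequences. If $\|y-\bar y\|_\infty\to0$, then $\rho/r\to1$. If $\|y-\bar y\|_2/\sqrt d\to0$, then $\liminf\rho/r\ge1$. Every sequence with $\ell\to\infty$ and $k\ge d+cD$ has a subsequence of this kind. Hence, for a small enough fixed $\gamma$ and large $\ell$, the two events of the lemma are contained in the two events of (6). ∎

## C. Optimal Static Allocation (Proof of Proposition 1)

Take $k\ge d$ samples and put $N=k-d+1$. By (F5), the squared OLS error has the law of $\sigma_i^2\,z^{\mathsf T}(NI)^{-1}z/W$, where $W\sim\chi^2_N/N$ is independent of $z$. By Lemma 11, it exceeds $\sigma_i^2r_{\rm stat}(k+1)$ with probability at most $\delta/m$. The allocation $\lfloor k_i^*\rfloor$ and a union bound give $Q^*\le\varepsilon_{\rm stat}$.

For the converse, put $K_i=\lfloor(1+\gamma)k_i^*\rfloor$. By Lemma 10(b,c), we can choose $\gamma$ so that $\sigma_i^2r_{\rm stat}(K_i+1)\ge(1-\eta)\varepsilon_{\rm stat}$. By Lemma 10(d), any allocation has at least $\gamma m/(2B)$ instances with $k_i\le K_i$. The error is stochastically decreasing in the sample size, so it suffices to consider $N=K_i-d+1$ for these instances.

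Take $u$ from Lemma 12, with $V=NI$ and $\nu=N$. On $[u,\infty)$, the density of $W$ is at least $e^{-N\psi(u)/2}$ times the density of $uW$. Hence, for large $N$,

$$
\mathbb P(W\le(1+\eta)u)\ge e^{-N\psi(u)/2}\,\mathbb P(1\le W\le1+\eta)\ge\tfrac13e^{-N\psi(u)/2}.
$$

Each of these instances therefore has error above $\frac{(1-\eta)^2}{1+\eta}\varepsilon_{\rm stat}$ with probability at least $\frac13e^{-(1-\zeta)\ell}$. The instances are independent. For large $m$, at least one has such an error with probability at least $1-\exp(-\gamma\delta e^{\zeta\ell}/(6B))\ge1-e^{-2\delta}>\delta$. ∎

## D. Performance Guarantees for Det-UCB (Proof of Theorem 2)

The algorithm is blind, so we may draw in advance an independent infinite sequence of observations for each instance. We treat unknown variances first. Put

$$
\varepsilon=(1+\eta)^4\varepsilon_{\rm learn},\qquad\tau_i=\min\{k>d:s_i(k)\le\varepsilon\}.
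$$

**Step 1: the budget suffices.** By Lemma 10(b,c), there are $\gamma,c>0$ such that $K_i=\lceil(1-\gamma)k_i^*\rceil$ satisfies $K_i\ge d+cD$ and $\sigma_i^2r_{\rm learn}(K_i)\le(1+\eta)\varepsilon_{\rm learn}$.

Let $k\ge K_i$. By Lemma 8(c), replacing $\ell$ by $\ell_+$ increases $\rho$ by a factor at most $1+\eta$. By Lemma 13 and (F1), except with probability $e^{-c'k}$, we have both $\rho(V_i(k),k-d,\ell)\le(1+\eta)r_{\rm learn}(k)$ and $\hat\sigma_i^2(k)\le(1+\eta)\sigma_i^2$. Thus $\mathbb P(\tau_i>k)\le e^{-c'k}$.

It follows that $\mathbb E\exp\{c'(\tau_i-K_i)_+/2\}\le2$ for large $m$. The $\tau_i$ are independent, $\sum_iK_i\le(1-\gamma/2)n$, and $n\ge m\ell/B$. Therefore

$$
\mathbb P\Big(\sum_i\tau_i>n\Big)\le2^me^{-c'\gamma n/4}\le e^{-\ell}=\delta/m.
$$

While some retained score exceeds $\varepsilon$, the algorithm samples an instance with fewer than $\tau_i$ observations. So if $\sum_i\tau_i\le n$, all retained scores end at or below $\varepsilon$.

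**Step 2: the scores are valid.** Fix $i$ and write $E_k=\hat\beta_i(k)-\beta_i$. We claim that

$$
\mathbb P\big(\exists k>d:\ s_i(k)\le\varepsilon,\ \|E_k\|^2>(1+\eta)\varepsilon\big)\le e^{-\ell}/2. \tag{7}
$$

Condition on the contexts. Then $E_k\sim\mathcal N(0,\sigma_i^2V_i(k)^{-1})$, independently of $\hat\sigma_i^2(k)$. By Lemma 11, the indices with $k-d\le\ell^2$ contribute at most $\ell^2e^{-\ell_+}=e^{-\ell}/\ell$.

By (F1), except with probability $o(e^{-\ell})$, we have $\hat\sigma_i^2(k)\ge\sigma_i^2/(1+\eta)$ for all $k>d+\ell^2$. For such $k$, Lemma 8(a) shows that $s_i(k)\le\varepsilon$ implies $k\ge k_0$, where

$$
k_0=\min\{k>d:\ \sigma_i^2\rho(V_i(k),\infty,\ell_+)\le(1+\eta)\varepsilon\}
$$

depends only on the contexts.

For $j\le k$ we have $\operatorname{Cov}(E_j,E_k)=\sigma_i^2V_i(k)^{-1}$. So the Gaussian sequence $(E_k)$ is a reverse martingale. Apply Doob's inequality to $\exp(\theta\|E_k\|^2/2\sigma_i^2)$, with $\theta$ the minimizer for $\rho(V_i(k_0),\infty,\ell_+)$. This gives

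$$
\mathbb P\Big(\sup_{k\ge k_0}\|E_k\|^2>(1+\eta)\varepsilon\Big)\le e^{-\ell_+}.
$$

Adding the three contributions proves (7) for large $m$.

The two steps give $\mathbb P(\tilde L_n>(1+\eta)^5\varepsilon_{\rm learn})\le\delta/m+\delta/2\le\delta$ for every $\beta$. With known variances, Step 1 is the same with $r_{\rm known}$, and Step 2 needs only Doob's inequality. ∎

## E. Lower Bounds

### E.1 From large radii to estimation errors

Consider an experiment that assigns contexts from a finite i.i.d. Gaussian pool, using each at most once. Its decisions may depend on the whole pool and on past responses. Let $k_i$, $V_i$, $\hat\beta_i$ and $\hat\sigma_i^2$ be the final statistics, and put $\nu_i=k_i-d$. Call instance $i$ *uncertified at level $\varepsilon$* if

$$
\nu_i\ge cD\qquad\text{and}\qquad\sigma_i^2\rho(V_i,\nu_i,\ell)\ge\varepsilon.
$$

**Lemma 14.** *Fix $c,\gamma,\eta>0$. Suppose that, under every choice of the parameters, at least $\gamma m$ instances are uncertified with probability at least $0.99$. Then there is $\Lambda=\Lambda(c,\eta)$ such that, for large $m$, every estimator has*

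$$
\mathbb P(\tilde L_n>(1-\eta)^2\varepsilon)>\delta
$$

*for some $\beta$ and some $\sigma'\in\mathcal N_\Lambda(\sigma)$. If "uncertified" is defined with $\rho(V_i,\infty,\ell)$, then the hypothesis is needed only at $\sigma'=\sigma$, and the conclusion holds there.*

*Proof.* **The prior.** Take $u_0$ and $\zeta$ from Lemma 12. Fix $J\ge1$ with $(1-\eta)^J\le u_0$, and put $\Lambda=(1-\eta)^{-J}$ and $p=1/\log m$. Independently for each $i$, draw $\beta_i$ uniformly from the ball of radius $Z$, and set $\sigma_i'^2=\sigma_i^2/U_i$. Here $U_i=1$ with probability $1-p$, and otherwise $U_i$ is uniform on $\{(1-\eta)^j:1\le j\le J\}$. Call this law $\pi$. The $j$-th response of instance $i$ uses a standardized noise variable $\xi_{ij}$ drawn in advance.

**The posterior.** Let $\mathcal D$ consist of the pool, the algorithm's random seed and the responses. The selection rule contributes no parameter-dependent factor to the likelihood. The posterior is therefore a product over the instances.

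For $k_i>d$, let $\Pi_i$ be the posterior obtained by replacing the uniform law of $\beta_i$ with Lebesgue measure. Put $W_i=\hat\sigma_i^2/\sigma_i^2$. Under $\Pi_i$,

$$
\beta_i\mid U_i=u\ \sim\ \mathcal N\Big(\hat\beta_i,\frac{\sigma_i^2}uV_i^{-1}\Big),\qquad
\Pi_i(U_i=u)\propto\pi(u)\,e^{-\frac{\nu_i}2[\psi(u)+(u-1)(W_i-1)]}. \tag{8}
$$

The true posterior is $\Pi_i$ conditioned on $\|\beta_i\|\le Z$.

There are finitely many possible assignments. So $\|\hat\beta_i-\beta_i\|$ and $\|V_i^{-1}\|$ are bounded by a finite random variable whose law does not depend on $Z$. Also $Z-\|\beta_i\|\to\infty$ in probability as $Z\to\infty$. We can therefore fix $Z$ so large that, with probability at least $1-1/m$,

$$
\text{for every }i\text{ with }k_i>d,\text{ the true posterior is within }e^{-\ell}\text{ of }\Pi_i\text{ in total variation.} \tag{9}
$$

**Typical residuals.** On $\{U_i=1\}$ we have $\nu_iW_i=\sum_{j\le k_i}\xi_{ij}^2-A_i$, where

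$$
A_i=U_i(\hat\beta_i-\beta_i)^{\mathsf T}V_i(\hat\beta_i-\beta_i)/\sigma_i^2.
$$

By (8), $A_i$ has law $\chi^2_d$ under $\Pi_i$. By (9), $A_i=d+o(D)$ in probability on $\{k_i>d\}$. By (F1), $k^{-1}\sum_{j\le k}\xi_{ij}^2\to1$ in probability, uniformly over $k\ge cD$. Since $p\to0$, it follows that

$$
\mathbb P(\nu_i\ge cD,\ |W_i-1|>\zeta\eta/4)=o(1)
$$

uniformly in $i$.

Let $N_*=\#\{i:U_i\ne1\}$ and $m_*=2pm$. Then $\mathbb P(N_*>m_*-1)=o(1)$. By Markov's inequality, there is a $\mathcal D$-measurable event $\mathcal E$ of probability at least $0.9$ on which:

- (9) holds;
- $\mathbb P(N_*>m_*-1\mid\mathcal D)\le0.03$;
- at least $\gamma m/2$ uncertified instances satisfy $|W_i-1|\le\zeta\eta/4$.

**One instance.** Work on $\mathcal E$, and take an instance from the last item. Every $u'$ in the support of $\pi$ satisfies $\psi(u')\ge(1-u')^2/2\ge\eta(1-u')/2$. So the bracket in (8) lies between $0$ and $(1+\zeta/2)\psi(u')$. The normalizing constant is then at most 1, and

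$$
\Pi_i(U_i=u')\ge\frac pJ\exp\Big\{-\Big(1+\frac\zeta2\Big)\frac{\nu_i}2\psi(u')\Big\}.
$$

Take $u$ from Lemma 12 for $(V_i,\nu_i)$. That lemma implies $\frac{\nu_i}2\psi(u)\le\ell$, since a probability is at most 1. Let $u'$ be the smallest support point with $u'\ge u$. Then $u'\le u/(1-\eta)$ and $\psi(u')\le\psi(u)$.

Let $F_i=\{\|\tilde\beta_i-\beta_i\|^2>(1-\eta)^2\varepsilon\}$. By (F4) and Lemma 12,

$$
\Pi_i(F_i\mid U_i=u')\ge\exp\Big\{\frac{\nu_i}2\psi(u)-(1-\zeta)\ell\Big\}.
$$

Multiplying the last two bounds and using (9), we get

$$
q_i:=\mathbb P(F_i\mid\mathcal D)\ge\frac pJe^{-(1-\zeta/2)\ell}-e^{-\ell}.
$$

Since $e^{\zeta\ell/2}\ge m^{\zeta/2}$, the sum $q=\sum_{i=1}^mq_i$ is at least $2\delta$ on $\mathcal E$ for large $m$.

**All instances.** Put $F=\bigcup_iF_i$. Conditional independence gives $\mathbb P(F\mid\mathcal D)\ge1-e^{-q}\ge0.63\min(1,q)$.

It also gives $\mathbb P(F_i,\,N_*>m_*\mid\mathcal D)\le q_i\,\mathbb P(N_*>m_*-1\mid\mathcal D)$. On $\mathcal E$ we thus have $\mathbb P(F,\,N_*>m_*\mid\mathcal D)\le0.03\min(1,q)$. Therefore

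$$
\mathbb P(F,\ N_*\le m_*)\ge0.9\cdot0.6\cdot2\delta>\delta.
$$

So some parameter with $N_*\le m_*$ has failure probability above $\delta$, and its variance vector lies in $\mathcal N_\Lambda(\sigma)$.

For the last claim, take $U_i\equiv1$, omit the step on residuals, and use Lemma 12 with $\nu=\infty$. ∎

### E.2 Proof of Theorem 3

Let $r$ be $r_{\rm learn}$ or $r_{\rm known}$, with $\nu=k-d$ or $\nu=\infty$ respectively. Let $\varepsilon^*$ be the corresponding loss. Giving an algorithm extra observations after round $n$ can only help it.

Put $K_i=\lfloor(1+\gamma)k_i^*\rfloor$, where $\gamma\le1$ is chosen so that $\sigma_i^2r(K_i)\ge(1-\eta)\varepsilon^*$. By Lemma 10(c), $K_i\ge d+cD$ and $K_i\ge\bar k/(2B)$. By Lemma 10(d), at least $\gamma m/(2B)$ instances end with at most $K_i$ samples. Give each of them fresh observations until it has exactly $K_i$. A pool of $3n$ contexts suffices.

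Call a completed instance *exceptional* if $\rho(V_i,\nu,\ell)<(1-\eta)r(K_i)$. The other completed instances are uncertified at level $(1-\eta)^2\varepsilon^*$. By Lemma 14, it suffices to show that, with probability tending to one, fewer than $\gamma'm$ are exceptional, where $\gamma'=\gamma/(4B)$.

*Blind algorithms.* The contexts of a completed instance are the first $K_i$ terms of its own i.i.d. sequence. By Lemma 13, the expected number of exceptional instances is $o(m)$.

*Case (a).* There are at most $(m+1)^{3n}$ assignments of the pool. For a fixed assignment, the matrices $V_i$ are independent. By Lemma 13, the probability that some assignment produces $\gamma'm$ exceptional instances is at most

$$
(m+1)^{3n}\,2^m\exp\big(-c'\gamma'dn/(2B)\big).
$$

This tends to zero when $\log m=o(d)$.

*Case (b).* The sum of $(\|X_t\|^2-d)_+$ over the pool has mean at most $3n\sqrt{2d}$. With probability tending to one it is at most $nd^{2/3}$. In that event, all but $2Bmd^{-1/6}$ completed instances have $\operatorname{Tr}V_i\le(1+d^{-1/6})dK_i$. For these, Lemma 8(a) gives $\rho(V_i,\nu,\ell)\ge(1-o(1))\rho(K_iI,\nu,\ell)$. Since $d/K_i\to0$, Lemma 9 shows that the right side is $(1-o(1))r(K_i)$.

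*Case (c).* Here we use a different completion. Normalize the common variance to 1, and give every instance $\lceil\gamma\bar k\rceil$ fresh observations. Then $\nu_i\ge cD$ for all $i$, with $c$ depending on $\gamma$ and $B$. Put $T_i=\operatorname{Tr}V_i/d$. With probability tending to one, both $\sum_ik_i$ and $\sum_iT_i$ are at most $(1+2\gamma)n$.

By Lemma 8(a,b), an instance with $\rho(V_i,\nu_i,\ell)<x$ satisfies $2\ell<k_i\log(1+xT_i/k_i)$. The right side is concave, homogeneous and increasing in $(k_i,T_i)$. So if at least $(1-\gamma)m$ instances have this property, then

$$
2(1-\gamma)\ell\le(1+2\gamma)\,\bar k\log(1+x).
$$

Since $\ell/\bar k\le B$, this is false for $x=(1-\eta)(e^{2\ell/\bar k}-1)$ and small $\gamma$. At least $\gamma m$ instances are therefore uncertified at level $x$. By Corollary 6, whose proof does not use this theorem, $x\sim(1-\eta)\varepsilon_{\rm learn}$. For known variances, use $2\ell<xT_i$ in the same way. ∎

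## F. Comparison of the Losses

### F.1 Proof of Theorem 4

Put $\nu=k-d$ and $H=H_{\mu_k}$. For $x\ge d/\nu$, define

$$
J(x)=\max_{0\le t<1}\{\nu\log(1+tx)+d\log(1-t)\}=\nu\log\frac{\nu(1+x)}k+d\log\frac{d(1+x)}{kx}.
$$

By (1), $r_{\rm stat}(k)$ is the solution of $J(x)=2\ell$. From now on $x$ denotes this solution.

We have $J'(g)=k/(1+g)-d/g$. So $J$ is strictly convex up to $x_c=w/(1-w)$ and strictly concave afterwards. On $[d/\nu,x_c]$, the derivative $J'$ increases from $0$ to $\lambda_-$, and by (3) its inverse is $H'$. Integrating,

$$
H(J'(g))=gJ'(g)-J(g),\qquad d/\nu\le g\le x_c. \tag{10}
$$

In particular, $J(x_c)=\nu\log(1+w)+d\log w$ and $H(\lambda_-)=kw(1-w)-J(x_c)$. As $H$ is continuous at $\lambda_-$, we may include $\theta=\lambda_-$ in (1).

*Known variances.* By (10),

$$
r_{\rm known}=\min_{d/\nu<g\le x_c}\Big\{g+\frac{J(x)-J(g)}{J'(g)}\Big\}.
$$

If $x\le x_c$, convexity shows that the minimum equals $x$. If $x>x_c$, strict concavity shows that $g=x_c$ gives a value below $x$. Finally, $x\le x_c$ is equivalent to $2\ell\le J(x_c)$.

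*The inequality $r_{\rm stat}<r_{\rm learn}$.* The mean of $1/\lambda$ under $\mu_k/d$ is $1/\nu$. Jensen's inequality in the variable $1/\lambda$ gives $H(\theta)>-d\log(1-\theta/\nu)$ on $(0,\lambda_-]$. Evaluate both objectives at the minimizer for $r_{\rm learn}$.

*The inequality $r_{\rm learn}<2x$.* If $x\le x_c$, take $\theta=J'(x)$. By (10), $r_{\rm learn}\le x(e^y-1)/y$, where

$$
y=\theta x/\nu\le\lambda_-x_c/\nu=w/(1+w)<1/2.
$$

Thus $r_{\rm learn}<1.3x$.

If $x>x_c$, take $\theta=\lambda_-$. It suffices to show that $\nu\log(1+2x\lambda_-/\nu)-H(\lambda_-)-J(x)>0$. Put $v=x/(1+x)\in(w,1)$. The left side equals $kf(v)$, where

$$
f(v)=(1-w^2)\log\frac{(1+w)(1-v)+2(1-w)v}{1-w^2}+w^2\log\frac vw-w(1-w).
$$

The function $f$ is concave, so we check the two endpoints. Using $\log y\ge1-1/y$,

$$
f(w)=(1-w^2)\log\frac{1+3w}{1+w}-w(1-w)\ge(1-w^2)\Big(\frac{2w}{1+3w}-\frac w{1+w}\Big)>0.
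$$

Using also $-\log w\ge2(1-w)/(1+w)$,

$$
f(1)=(1-w^2)\log\frac2{1+w}-w^2\log w-w(1-w)\ge\frac{(1-w)^2(1+w^2)}{2(1+w)}>0.
$$

*The limit.* Fix $w$ and let $\ell/k\to\infty$. The equation $J(x)=2\ell$ gives

$$
x\sim e^{2\ell/\nu}\,w^{-2d/\nu}/(1-w^2).
$$

By (1), $r_{\rm learn}\sim e^{2\ell/\nu}\min_\theta(\nu/\theta)e^{H(\theta)/\nu}$. The function being minimized is decreasing, because $\theta H'(\theta)\le\lambda_-x_c<\nu$. Its value at $\lambda_-$ is $e^{w/(1+w)}w^{-d/\nu}/(1-w)$. Dividing gives the stated limit. As $w\to1$, that limit tends to $2\cdot e^{1/2}\cdot e^{-1/2}=2$. ∎

### F.2 Proof of Corollary 5

Theorem 4 and (2) give $\varepsilon_{\rm learn}\le2\varepsilon_{\rm stat}$. The upper bound follows from Theorem 2 and Proposition 1.

The radii depend only on $(d/k,\ell/k)$, and they do so continuously. By Theorem 4, we can fix $w\in(0,1)$ and $y>0$ such that $r_{\rm learn}/r_{\rm stat}>2-\eta/2$ at the point $(w^2,y)$. Take equal variances and $n=mk$, with the other parameters as follows.

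- For clairvoyant algorithms, take $d=m$, $k=\lceil d/w^2\rceil$ and $\delta=me^{-yk}$. Case (a) of Theorem 3 applies.
- For blind algorithms and fixed $\delta$, take $k=\lceil\ell/y\rceil$ and $d=\lfloor w^2k\rfloor$.

Theorem 3, with a small enough accuracy parameter, yields $\sigma'\in\mathcal N_\Lambda(\sigma)$ with $Q(\mathcal A,\sigma')\ge(2-3\eta/4)\varepsilon_{\rm stat}(\sigma)$. Proposition 1 and Lemma 10(e) give $Q^*(\sigma')\le(1+o(1))\varepsilon_{\rm stat}(\sigma)$. Finally, enlarge $B$ to at least $\Lambda$. ∎

### F.3 Proof of Corollary 6

Apply (4) and Lemma 9 over the range of sample sizes in Lemma 10(c).

If $d=o(\ell)$, then $\alpha\to0$ and $d/k\to0$, so $R\sim\phi_b(2)$. This gives $r_{\rm known}\sim2\ell/k$ and $r_{\rm stat}\sim r_{\rm learn}\sim e^{2\ell/k}-1$.

If $\ell=o(d)$, then $\alpha\to1$, so $R\sim\int\lambda^{-1}d\bar\mu$. All three radii are $\sim d/(k-d)$.

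If $D=o(k)$, then $b\to0$ and $d/k\to0$. For all three radii, $k\,r(k)\sim\inf_{0<t<1}(2\ell-d\log(1-t))/t=yd$.

In each case, solve $\sigma_i^2r(k_i)=\varepsilon$ for $k_i$ and sum over $i$. ∎

### F.4 Proof of Proposition 7

Take $\bar k=\lceil\ell\rceil$. Give variance $B$ to $\lceil m/B\rceil$ instances and variance 1 to the rest. Allocate $B\bar k/3$ samples to each noisy instance and $\bar k/2$ to each other instance. This is feasible in (2), so Proposition 1 and Section F.3 give

$$
Q^*\le(1+o(1))\max\{B(e^{6/B}-1),\,e^4-1\}<54.
$$

For $d=1$, the Trace-UCB score after $k$ samples is $(\hat\sigma_i^2(k)+A/\sqrt{k-1})/V_i(k)$. The coefficient $A$ is common to all instances, and its prescribed value is at least $8B\ell$. With probability tending to one, all but $o(m)$ instances satisfy

$$
V_i(2\bar k)\le3\bar k,\qquad V_i(4\bar k)=(4+o(1))\bar k,\qquad\hat\sigma_i^2(4\bar k)\le2B.
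$$

Call these instances typical. At least half of all instances end with at most $2\bar k$ samples, so some typical instance does. Its score exceeds $A/(5\bar k^{3/2})$ at all times. A typical instance with $4\bar k$ samples has score $(1+o(1))A/(8\bar k^{3/2})$, so it is never selected again.

Complete the typical noisy instances to $4\bar k$ samples. By Lemma 8(b), each has $B\rho(V_i,\infty,\ell)\ge(1-o(1))B/2$. They form a fraction at least $1/(2B)$ of all instances. The known-variance version of Lemma 14 gives $Q\ge(1-o(1))B/2$, which exceeds $(B/110)\,Q^*$ for large $m$. ∎
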